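# Can We Estimate Counterfactuals under General Network Interference without Learning the Dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shirani, Luo, Overman, Xiong, and Bayati (2025) prove that counterfactual evolutions in the causal message-passing model can be estimated consistently, provided the outcome functions are affine and a consistent estimate of the dynamics is available. We remove both hypotheses for time-invariant systems that have Gaussian noise and are stable when untreated. Each of the $N$ units may have its own unknown nonlinear response, and the unknown mean network may be sparse or dense. One experiment of polylogarithmic length, in which at most a fraction $q$ of the units is ever treated, estimates a prescribed family of counterfactual evolutions with error $O(N^{-c/\log(e/q)})$. The order of this exponent is optimal, even among adaptive designs. For deterministic networks and a fixed horizon, the error improves to $O(N^{-1/2+\eta})$ for every $\eta>0$. The main step shows that noise makes the population response an analytic function of the treatment probabilities, with bounds that do not depend on $N$.

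## 1 Introduction

Suppose that a health agency can offer a new program to five percent of a community and wants to know what would happen if everyone received it. When people influence one another, comparing participants with non-participants does not answer this question. Both groups live in a community where almost nobody is treated.

To be precise, let $Y_t^i(\boldsymbol w)$ be the potential outcome of unit $i\in\{1,\dots,N\}$ at time $t$ under a treatment allocation $\boldsymbol w$. Our target is the counterfactual evolution
$$\mathrm{CFE}_t(\boldsymbol w)=\frac1N\sum_{i=1}^N Y_t^i(\boldsymbol w),\qquad t=1,\dots,H,$$
for allocations that are never delivered.

Shirani et al. (2025) study this problem in a dynamic model with an unknown Gaussian interference matrix. Their consistency theorem (their Theorem 3.1) has two restrictive hypotheses. The outcome functions must be affine in the previous outcome, and their parameters must already be consistently estimated. They verify the second hypothesis for finite-dimensional linear specifications. The theorem gives no rate.

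We do not estimate the dynamics at all. We regard the mean outcome as a function of the probabilities with which units receive the target treatment. We prove that, up to a small error, this function has a bounded holomorphic extension to a fixed complex neighborhood of all probabilities. This holds although the outcome functions are only Lipschitz. Its values at small probabilities therefore determine its value at full treatment, with a controlled error.

We make three contributions. First, we prove consistency at a polynomial rate, with no affine or parametric assumption and no preliminary estimator (Theorem 3.1). Second, we establish the analyticity just described, through a finite-sample state evolution that retains a general mean network (Theorems 4.1 and 4.2). Third, we show that the exponent has the optimal order in the treatment budget (Theorem 5.1).

Our hypotheses are not uniformly weaker than those of Shirani et al. (2025). We require Gaussian noise, mechanisms that do not drift over time, stability under control, and a designed experiment whose length grows with $N$. Section 5 shows that consistency fails without noise, and that it fails for Bernoulli designs of fixed length.

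Section 2 discusses earlier work. Section 3 gives the model and the main theorem, Section 4 develops the method, and Section 5 gives lower bounds. Section 6 concludes. All proofs are in the appendices.

## 2 Related Literature

Causal message passing was introduced by Shirani and Bayati (2024). Bayati et al. (2024) add higher-order features to its estimator, and Tan et al. (2026) test the approach on field experiments. Shirani and Bayati (2025) study when evolution mappings exist and when they support estimation. These methods rest on learning such a mapping. Paschalidis et al. (2026) obtain non-asymptotic guarantees for a sequential Ising model with a known interaction matrix. Here both the network and the unit-level functions are unknown.

Extrapolation in the treatment probability is due to Yu et al. (2022) for linear models and to Cortez et al. (2022) for polynomial models. The latter assume static potential outcomes of known low degree, and they raise the question of treating other function classes. Our estimator is a variant of theirs, with the required regularity proved from the dynamics. Extrapolation of analytic functions from noisy values is classical; see Demanet and Townsend (2019). Our change of variables is the one used in the interpolation method of Barvinok (2016).

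Our state evolution uses Gaussian conditioning (Bayati and Montanari, 2011; Bolthausen, 2014). Non-asymptotic analyses of such iterations include Li and Wei (2022) and Han (2025). The coupling we use is that of Reeves (2025), adapted to a non-symmetric matrix with a mean. The expansion in Lemma B.1 is in the spirit of high-noise expansions for probabilistic cellular automata (Lebowitz et al., 1990). It allows unbounded degrees, unbounded outcomes, and any positive noise level.

## 3 The Counterfactual Estimation Problem

### 3.1 Target Allocations

Treatments take values in a set containing the control value $0$. Fix a horizon $H$ and an integer $k\ge1$. For each unit $i$ and each $b\in\{0,1\}^k$, fix a treatment path $\omega^i(b)=(\omega^i_1(b),\dots,\omega^i_H(b))$, with $\omega^i(0)=0$.

Under *policy* $u\in[0,1]^k$, each unit draws independent bits $b^i_l\sim\mathrm{Bernoulli}(u_l)$ and follows $\omega^i(b^i)$. We write $\mathrm{CFE}_t(u)$ for the resulting sample mean of outcomes.

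**Example 3.1.** For any given allocation $\boldsymbol w'$, take $k=1$ and let $\omega^i(1)$ be its $i$th row. Then $\mathrm{CFE}_t(1)=\mathrm{CFE}_t(\boldsymbol w')$. Taking $k=H$ and $\omega^i(b)=b$ covers all Bernoulli designs at once. Taking $k=2^H-1$, with the first nonzero bit selecting a nonzero path, covers all binary designs with i.i.d. rows at once.

### 3.2 Outcome Model

We use the specification of Shirani et al. (2025) with time-invariant mechanisms:
$$Y_{t+1}=(A+B_t)\,g(Y_t,W_{t+1})+h(Y_t,W_{t+1})+s\,\varepsilon_t,\qquad A=M+\frac{\sigma G}{\sqrt N},\quad B_t=\frac{\sigma' G_t}{\sqrt N}.\tag{3.1}$$
The matrices $G,G_t$ and the vectors $\varepsilon_t$ have independent standard Gaussian entries. The matrix $M$ is deterministic. The $i$th coordinate of $g(y,w)$ is $g^i(y^i,w^i)$, and likewise for $h$. Covariates, whether observed or not, are absorbed into these unit-specific functions.

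Fix $K\ge1$ and $\gamma_0\in(0,1)$. For $N\ge 2$, put $\gamma=(1+\gamma_0)/2$ and $\ell=\lceil\log N/\log(1/\gamma)\rceil$, so that $\gamma^\ell\le1/N$.

**Assumption 3.1 (Regularity).** The absolute row and column sums of $M$ are at most $m$, and $m,\sigma,\sigma',s,1/s\in[0,K]$. All functions $g^i(\cdot,w)$ and $h^i(\cdot,w)$ are $K$-Lipschitz and have absolute value at most $K$ at $0$.

**Assumption 3.2 (Stable control state).** The functions $g^i(\cdot,0)$ and $h^i(\cdot,0)$ are Lipschitz with constants $\kappa_g,\kappa_h\le K$ that satisfy
$$\kappa_h+\kappa_g(m+2\sigma+\sigma')\le\gamma_0.$$
The system starts at a time $t_0\le-\ell$, from an independent state with $\mathbb E\|Y_{t_0}\|\le K\sqrt N$, and $W_t=0$ for $t\le0$.

The treated dynamics may be unstable. We call the model *fully stable* if the constants $\kappa_g,\kappa_h$ apply to every treatment value. No limit, exchangeability, or independence is assumed for $M$, $g$, and $h$. In particular, $M$ may be a sparse weighted graph that is related in any way to the units' responses.

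### 3.3 Estimation Theory

We measure error by $\mathcal R(X,X')=\mathbb E\min\{1,|X-X'|\}$.

**Theorem 3.1 (Consistency with rates).** *Suppose Assumptions 3.1 and 3.2 hold, and let $q\in(0,1]$. Algorithm 1 runs one experiment of $T\le C(H+\log N)(\log N)^k$ periods, in which at most $qN$ units are ever treated. With tuning that uses no information on the model beyond $K$, $\gamma_0$, and the applicable case, it satisfies the following for all $t\le H$ and $u\in[0,1]^k$.*

*(a) With $c,C>0$ depending only on $(H,k,K,\gamma_0)$,*
$$\mathcal R\big(\widehat{\mathrm{CFE}}_t(u),\mathrm{CFE}_t(u)\big)\le C\,N^{-c/\log(e/q)}.$$

*(b) If $\sigma=\sigma'=0$, then for every $\eta>0$ the bound can be improved to $CN^{-1/2+\eta}$, where $C$ also depends on $\eta$ and $q$.*

*(c) If $\sigma=\sigma'=0$ and the model is fully stable, then (a) holds with $c$ and $C$ independent of $H$.*

**Remark 3.1 (Validation).** Let $\epsilon_N<1$ be the bound in the theorem. By Markov's inequality, the interval $\widehat{\mathrm{CFE}}_t(u)\pm\sqrt{\epsilon_N}$ contains $\mathrm{CFE}_t(u)$ with probability at least $1-\sqrt{\epsilon_N}$. The error of any competing estimator can thus be measured at the unobserved allocation itself.

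## 4 Analytic Continuation of the State Evolution

### 4.1 State Evolution on a General Mean Network

We first replace the Gaussian matrices by noise that is independent across units. Under policy $u$, set $\tilde Y_{-\ell}=0$ and $\tilde g_t=g(\tilde Y_t,W_{t+1})$. For $-\ell\le t<H$, let
$$\tilde Y_{t+1}=M\tilde g_t+h(\tilde Y_t,W_{t+1})+\zeta_t.\tag{4.1}$$
The paths $\zeta^i=(\zeta^i_t)_t$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the bits, where
$$\Sigma=s^2I+\sigma^2\Gamma+\sigma'^2\operatorname{diag}\Gamma,\qquad \Gamma_{tt'}=\tfrac1N\mathbb E\langle\tilde g_t,\tilde g_{t'}\rangle.\tag{4.2}$$
This definition is recursive, since $\tilde g_t$ involves only noise before time $t$. Define the *response function* $F_t(u)=N^{-1}\sum_i\mathbb E\tilde Y^i_t$.

**Theorem 4.1 (Finite-sample state evolution).** *Under Assumptions 3.1 and 3.2, there is an event $\mathcal E$, determined by $G$, with $\mathbb P(\mathcal E^c)\le e^{-cN}$ and the following property. For each $u$, the processes (3.1) and (4.1) can be coupled so that, for $0\le t\le H$,*
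$$\mathbb E\big[\mathbb 1_{\mathcal E}\|Y_t-\tilde Y_t\|\big]\le C\log N,\qquad \mathbb E\big[\mathbb 1_{\mathcal E}|\mathrm{CFE}_t(u)-F_t(u)|\big]\le\frac{C\log N}{\sqrt N}.$$
*The constants depend only on $(H,k,K,\gamma_0)$. In case (c) of Theorem 3.1, they do not depend on $H$.*

### 4.2 Analyticity of the Response Function

Let $\Omega_r=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<r\}$.

**Theorem 4.2 (Analyticity).** *Under Assumptions 3.1 and 3.2, there are $r,C>0$, depending only on $(H,k,K,\gamma_0)$, such that each $F_t$ extends holomorphically to $\Omega_r^k$ with $|F_t|\le C$. In case (b) of Theorem 3.1, this holds for every $r$, with $C$ depending on $r$. In case (c), $r$ and $C$ can be chosen independently of $H$.*

The policy changes the covariance $\Sigma$ as well as the treatments. Because $G$ persists through time, this includes the covariance between the treated periods and the entire untreated past. The proof controls this dependence uniformly in the length of the past.

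### 4.3 Estimation Algorithm

The algorithm uses a degree $d$, a number $x_*\in(0,1)$, and an increasing convex bijection $\psi:[0,x_*]\to[0,1]$. Appendix C gives explicit choices. Let $P_0,\dots,P_d$ be the Lagrange basis polynomials for the nodes
$$x_n=\frac nd\cdot\frac{x_*(1-x_*)\,q}{2k},\qquad n=0,\dots,d.$$
Convexity gives $\psi(x_n)\le q/(2k)$.

**Algorithm 1 (Counterfactual estimation by continuation).**

*Step 1: Panel selection.* Draw independent uniform variables $U^i_l$ on $[0,1]$. If more than $qN$ units have $\min_lU^i_l\le q/(2k)$, treat nobody and return $0$.

*Step 2: Waves.* For each $\mathbf n\in\{0,\dots,d\}^k$ in turn, set $b^i_l=\mathbb 1\{U^i_l\le\psi(x_{n_l})\}$ and deliver the paths $\omega^i(b^i)$ for $H$ periods. Record the population means $\bar Y_1^{\mathbf n},\dots,\bar Y_H^{\mathbf n}$. Then leave everyone untreated for $\ell$ periods.

*Step 3: Extrapolation.* Return
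$$\widehat{\mathrm{CFE}}_t(u)=\sum_{\mathbf n}\bar Y_t^{\mathbf n}\prod_{l=1}^kP_{n_l}\big(\psi^{-1}(u_l)\big).$$

## 5 Limits of Counterfactual Estimation

Algorithm 1 uses only population means and does not adapt to the data. The next theorem shows that neither restriction affects the order of the exponent. Treatments are now binary, and $\mathbf 1$ denotes full treatment.

**Theorem 5.1 (Lower bound).** *Fix $K$, $\gamma_0$, and $\sigma,\sigma'\in[0,K]$. Let $H=2$ if $\sigma+\sigma'>0$, and $H=\lceil\log_2\log N\rceil+1$ otherwise. There are $q_0,C>0$ such that the following holds for $q\le q_0$ and $N\ge N_0(q)$. Consider any design, possibly adaptive, that lasts $T\le N^{1/\log(1/q)}$ periods and treats at most $qN$ units per period. For every estimator $\hat\theta$ based on all unit-level data, some fully stable model with these $\sigma,\sigma'$ has*
$$\mathcal R\big(\hat\theta,\mathrm{CFE}_H(\mathbf 1)\big)\ge N^{-C/\log(1/q)}.$$

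For experiments of polylogarithmic length, the minimax exponent is therefore of order $1/\log(1/q)$ as $q\to0$, both in case (a) with $H\ge2$ and in case (c). Comparison with case (b) shows that, at a fixed horizon and a small budget, any fixed positive amount of random network heterogeneity changes the rate of convergence.

**Proposition 5.1 (Fixed length does not suffice).** *Fix $T$ and a design with i.i.d. rows and treatment probabilities $p_1,\dots,p_T<1$. There is $c>0$ such that, for all large $N$, every estimator based on $Y_0,\dots,Y_T$ and the treatments has $\mathcal R(\hat\theta,\mathrm{CFE}_2(\mathbf 1))\ge c$ on some fully stable model.*

Thus, for nonparametric dynamics, the hypothesis of a consistent preliminary estimator cannot simply be dropped from a theorem about such experiments.

## 6 Concluding Remarks

Counterfactual evolutions can be estimated and validated without learning the network or any unit's response. Several questions remain. We determine the order of the exponent but not its constant, and the constants in our proofs are too conservative for practical use. The tuning requires the bounds $K$ and $\gamma_0$. We do not know whether stability under control can be weakened, or whether case (c) extends to $\sigma>0$.

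# Appendices

**Organization.** Appendices A, B, and C prove Theorems 4.1, 4.2, and 3.1, respectively. Appendix D proves the lower bounds. Appendix E states the standard facts (E1)–(E5).

## A State Evolution

### A.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $c,C$ depend only on $(H,k,K,\gamma_0)$, and in case (c) they do not depend on $H$. We put $\gamma_t=\gamma$ if the step from $t$ to $t+1$ is untreated or the model is fully stable. Otherwise $\gamma_t$ is a large constant depending on $K$. The bounds on row and column sums give $\|M\|\le m$.

For $0\le t<H$, let $g_t^j(y,x)$, $x\in[0,1]^k$, be the multi-affine extension of $b\mapsto g^j(y,\omega^j_{t+1}(b))$, and define $h^j_t$ in the same way. These are convex combinations, so they obey the same bounds as $g^j$ and $h^j$. We may therefore run (4.1) with deterministic *inputs* $x^j\in[0,1]^k$ in place of the bits, keeping the law of $\zeta$ fixed.

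**Lemma A.1.** *We have $\Sigma_{tt}\le C$. For any inputs:*

*(i) $\|\tilde Y^i_t\|_2\le C$ for all $i$ and $t$.*

*(ii) Each $\tilde Y_t$, and also the array $(\tilde Y_t)_{0\le t\le H}$, is a $C$-Lipschitz function of a standard Gaussian array.*

*(iii) For any list of $n$ pairs $(i,t)$ with $t\ge0$, each appearing at most $k+2$ times, $\|\prod(1+|\tilde Y^i_t|)\|_4\le C^n$.*

**Proof.** Let $y_t^2=\mathbb E\|\tilde Y_t\|^2/N$ under the policy. Since $\sqrt{\Sigma_{tt}}\le s+(\sigma+\sigma')\sqrt{\Gamma_{tt}}$, we have $y_{t+1}\le\gamma_ty_t+C$. Hence $y_t$ and $\Sigma_{tt}$ are bounded. For fixed inputs, $\max_i\|\tilde Y^i_t\|_2$ satisfies the same recursion, by the bound on row sums. This gives (i).

Write $\zeta_t=\Xi L_t$, where $\Xi$ is a standard Gaussian matrix and $L_t$ is row $t$ of the Cholesky factor of $\Sigma$. A perturbation $\Delta\Xi$ gives $\|\Delta\zeta_t\|\le C\|\Delta\Xi\|_F$ and $\|\Delta\tilde Y_{t+1}\|\le\gamma_t\|\Delta\tilde Y_t\|+\|\Delta\zeta_t\|$. This gives (ii). In case (c), $\Sigma=s^2I$, and Young's convolution inequality bounds the Lipschitz constant of the whole array by $s/(1-\gamma)$.

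For (iii), the sum $Z=\sum|\tilde Y^i_t|$ over the list has mean at most $Cn$ and is $C\sqrt n$-Lipschitz. The product is at most $e^Z$, so (E2) gives the bound. ∎

**Lemma A.2.** *Under any policy, $\hat\Gamma_{tt'}=\langle\tilde g_t,\tilde g_{t'}\rangle/N$ and $N^{-1}\sum_i\tilde Y^i_t$ have variance at most $C/N$.*

**Proof.** Given the bits, the gradients of these two quantities in $\Xi$ have norm at most $C(\|\tilde g_t\|+\|\tilde g_{t'}\|)/N$ and $C/\sqrt N$. By (E2), the conditional variances are at most $C/N$.

Let $D_t^{ij}$ be the largest $L^2$ change in $\tilde Y^i_t$ caused by changing only the bits of unit $j$. Then $D_t=0$ for $t\le0$. Lemma A.1(i) gives, entrywise,
$$D_{t+1}\le(K|M|+KI)D_t+C(|M|+I).$$
In case (c), the first factor may be replaced by $\kappa_g|M|+\kappa_hI$. So the column sums of $D_t$ are at most $C$. By the Cauchy–Schwarz inequality in each coordinate, the bits of one unit change either conditional mean by at most $C/N$. The bounded differences inequality in (E2) completes the proof. ∎

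### A.2 Proof of Theorem 4.1

**Step 1: Contraction.** Let $\mathcal E=\{\|G\|\le(2+\frac{1-\gamma_0}{2K^2})\sqrt N\}$. By (E1), $\mathbb P(\mathcal E^c)\le e^{-cN}$. Put $\mathcal T_t(y)=(A+B_t)g(y,W_{t+1})+h(y,W_{t+1})$. For fixed $v$, we have $\mathbb E\|G_tv\|\le\sqrt N\|v\|$. Hence, whenever $(y,y',W_{t+1},G)$ is independent of $G_t$,
$$\mathbb E\big[\mathbb 1_{\mathcal E}\|\mathcal T_t(y)-\mathcal T_t(y')\|\big]\le\gamma_t\,\mathbb E\big[\mathbb 1_{\mathcal E}\|y-y'\|\big].\tag{A.1}$$
Taking $y'=0$ gives
$$\mathbb E\big[\mathbb 1_{\mathcal E}\|Y_{t+1}\|\big]\le\gamma_t\,\mathbb E\big[\mathbb 1_{\mathcal E}\|Y_t\|\big]+C\sqrt N.\tag{A.2}$$
In particular, $\mathbb E[\mathbb 1_{\mathcal E}\|Y_{-\ell}\|]\le C\sqrt N$.

**Step 2: Coupling.** Place $G$ and all $G_t,\varepsilon_t$ with $-\ell\le t<H$ side by side, forming a standard Gaussian matrix $\mathbf G$ with $N$ rows. We construct $\tilde Y$ recursively. Given $\tilde g_t$, let $v_t$ have blocks $\sigma\tilde g_t/\sqrt N$, $\sigma'\tilde g_t/\sqrt N$, and $s$ in the positions of $G$, $G_t$, and $\varepsilon_t$, and zeros elsewhere. Then
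$$\mathbf Gv_t=(A+B_t-M)\tilde g_t+s\varepsilon_t.$$
The Gram matrix $\hat\Sigma$ of the $v_t$ is given by (4.2) with $\hat\Gamma$ in place of $\Gamma$, so $\hat\Sigma\succeq s^2I$.

Apply Gram–Schmidt to the $v_t$ to obtain $\hat v_t$, and let $\Xi$ have columns $\xi_t=\mathbf G\hat v_t$. Let $L$ and $\hat L$ be the lower triangular Cholesky factors of $\Sigma$ and $\hat\Sigma$. Then $\mathbf Gv_t=\Xi\hat L_t$. Define $\tilde Y_{t+1}$ by (4.1) with $\zeta_t=\Xi L_t$, which uses only the columns up to time $t$.

By (E3), $\Xi$ is standard Gaussian and independent of the bits. Thus $\tilde Y$ has the required law, and
$$\tilde Y_{t+1}=\mathcal T_t(\tilde Y_t)+s\varepsilon_t+e_t,\qquad e_t=\Xi(L_t-\hat L_t).$$
Moreover, $\tilde Y_t$ depends only on the bits, on $G$, and on $(G_{t'},\varepsilon_{t'})_{t'<t}$.

**Step 3: Error bound.** Let $D=\|\hat\Sigma-\Sigma\|_F$. Along the segment from $\Sigma$ to $\hat\Sigma$, the Cholesky factor satisfies
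$$L^{-1}\dot L+(L^{-1}\dot L)^\top=L^{-1}\dot\Sigma L^{-\top}.$$
Since $L^{-1}\dot L$ is triangular, $\|L^{-1}\dot L\|_F\le D/s^2$. If $D\le1$, the rows of the factor stay bounded along the segment, so $\|L_t-\hat L_t\|\le CD$. If $D>1$, the same bound follows from $\|\hat L_t\|^2\le\Sigma_{tt}+D$.

Lemma A.2 gives $\|D\|_2\le C(\ell+H)/\sqrt N$. By (E1) and the Cauchy–Schwarz inequality, $\mathbb E\|e_t\|\le C\log N$. In case (c), $e_t=0$. Iterating (A.1) from time $-\ell$ proves the first bound of the theorem. Lemma A.2 then gives the second. ∎

**Remark A.1.** Steps 2 and 3 use only two properties of $Y_{-\ell}$: the bound $\mathbb E[\mathbb 1_{\mathcal E}\|Y_{-\ell}\|]\le C\sqrt N$, and the independence of $(Y_{-\ell},G,\text{bits})$ from $(G_t,\varepsilon_t)_{t\ge-\ell}$. The state $Y_{-\ell}$ may depend on $G$ and on the bits.

## B Analyticity

### B.1 A Dimension-free Bound on Mixed Derivatives

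Consider a process on a finite set of sites,
$$X^i_{t+1}=\sum_j\phi_t^{ij}(X^j_t,x^j_t)+z^i_t+s_1\varepsilon^i_t,\qquad0\le t<H,$$
with parameters $x^j_t\in[0,1]^k$ and $z^i_t\in\mathbb R$. Suppose $\phi^{ij}_t(y,x)$ is multi-affine in $x$ and has bounded $y$-derivatives of every positive order. Suppose also that
$$|\partial_y\phi^{ij}_t|\le c^{ij}_t,\qquad|\phi_t^{ij}|\le K^{ij}_t(1+|y|),\qquad\sum_jc^{ij}_t\le c_*,\qquad\sum_jK^{ij}_t\le K_*.$$
Fix a site $o$ and $p\in\{1,2\}$, and let $f(y,x,z)=\mathbb E[(X^o_H)^p\mid X_0=y]$. For a set $S$ of coordinates $(j,t,l)$ of $x$, let $\partial_x^S$ differentiate once in each, and put
$$V_S=(1+|X^o_H|)^2\prod_{(j,t,l)\in S}(1+|X^j_t|).$$

**Lemma B.1.** *There are numbers $a(S,\alpha)\ge0$, indexed by sets $S$ and multi-indices $\alpha$, such that*
$$|\partial_x^S\partial_z^\alpha f(y,x,z)|\le a(S,\alpha)\,\mathbb E[V_S^2\mid X_0=y]^{1/2}.$$
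*For every $\delta>0$ and for $\tau=s_1/2$,*
$$\sum_{S,\alpha}\delta^{|S|}\tau^{|\alpha|}\frac{a(S,\alpha)}{\sqrt{\alpha!}}\le C(\delta,H,k,c_*,K_*,s_1).$$
*If $c_*<1$, then $\sum_S\delta_0^{|S|}a(S,0)\le1+2s_1$ for some $\delta_0=\delta_0(k,c_*,K_*,s_1)>0$.*

**Proof.** Let $f_t(y)=\mathbb E[(X_H^o)^p\mid X_t=y]$. All its derivatives have polynomial growth. By backward induction, we construct numbers $a_t$ with
$$|\partial_y^U\partial_x^S\partial_z^\alpha f_t|\le a_t(U,S,\alpha)\,\mathbb E[V_S^2\mid X_t=y]^{1/2}.\tag{B.1}$$
Here $U$ is a set of sites, and $S$ and $\alpha$ involve only times at least $t$. Define
$$\mathcal A_t(\rho)=\sum_{U,S,\alpha}\rho^{|U|}\delta^{|S|}\tau^{|\alpha|}\frac{a_t(U,S,\alpha)}{\sqrt{\alpha!}}.$$
At time $H$ we may take $\mathcal A_H(\rho)=1+2\rho$.

**Step 1: Repeated derivatives fall on the noise.** Split $S=S_t\cup S'$ and $\alpha=\alpha_t+\alpha'$ into their parts at time $t$ and at later times. Let
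$$\bar f(v)=\mathbb E\,\partial_x^{S'}\partial_z^{\alpha'}f_{t+1}(v+s_1\varepsilon_t).$$
For a multi-index $\beta$ with support $U'$, Gaussian integration by parts gives
$$\partial^\beta\bar f(v)=\mathbb E\Big[\partial_y^{U'}\partial_x^{S'}\partial_z^{\alpha'}f_{t+1}(v+s_1\varepsilon_t)\prod_{i\in U'}\frac{\mathrm{He}_{\beta_i-1}(\varepsilon^i_t)}{s_1^{\beta_i-1}}\Big].$$
The Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_n(\varepsilon^i_t)^2=n!$. Put $e(0)=1$ and $e(n)=s_1^{1-n}\sqrt{(n-1)!}$ for $n\ge1$. Let $\Phi^i=\sum_j\phi^{ij}_t(y^j,x^j_t)$. The Cauchy–Schwarz inequality, the induction hypothesis, and the Markov property give
$$|\partial^\beta\bar f(\Phi+z_t)|\le a_{t+1}(U',S',\alpha')\,\mathbb E[V_{S'}^2\mid X_t=y]^{1/2}\prod_ie(\beta_i).\tag{B.2}$$

**Step 2: Chain rule.** The derivative in (B.1) equals
$$\sum_\pi\sum_{\iota}\partial^{\alpha_t+\nu}\bar f(\Phi+z_t)\prod_{B\in\pi}\partial^B\Phi^{\iota(B)}.$$
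Here $\pi$ ranges over partitions of the variables in $U$ and $S_t$, the map $\iota$ assigns a site to each block, and $\nu_i=|\iota^{-1}(i)|$.

The factor $\partial^B\Phi^i$ vanishes unless all variables in $B$ belong to one site $j$. Suppose they do, and that $n$ of them are $x$-variables. If $y^j\in B$, then $|\partial^B\Phi^i|\le2^nc^{ij}_t$. Otherwise $n\ge1$ and $|\partial^B\Phi^i|\le2^nK^{ij}_t(1+|y^j|)$, and the factor $1+|y^j|$ is absorbed into $V_S$. Substituting these bounds and (B.2) proves (B.1) and defines $a_t$.

**Step 3: Summation.** Give each $y$-variable weight $\rho$ and each $x$-variable weight $\delta$. The weighted bounds of all blocks that can be assigned to a given site sum to at most
$$\lambda(\rho)=c_*\rho(1+2\delta)^k+K_*\big((1+2\delta)^k-1\big).$$
Unordered collections of $\nu_i$ distinct blocks therefore contribute at most $\lambda(\rho)^{\nu_i}/\nu_i!$. These collections determine $U$, $S_t$, $\pi$, and $\iota$. Summing over $(\alpha_t,\nu)$, with the support of $\alpha_t+\nu$ fixed, yields
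$$\mathcal A_t(\rho)\le\mathcal A_{t+1}\big(\theta(\lambda(\rho))\big),\qquad\theta(\lambda)=\sum_{n+n'\ge1}\frac{\tau^n\lambda^{n'}e(n+n')}{\sqrt{n!}\;n'!}.$$
Since $(n+n')!\le2^{n+n'}n!\,n'!$,
$$\theta(\lambda)\le s_1\sum_{n\ge0}\Big(\frac{\sqrt2\,\tau}{s_1}\Big)^n\sum_{n'\ge0}\frac{(\sqrt2\,\lambda/s_1)^{n'}}{\sqrt{n'!}}<\infty.$$
Iterating $H$ times and taking $a(S,\alpha)=a_0(\emptyset,S,\alpha)$ proves the first summation bound.

For the second, take $\tau=0$. Then $\theta(\lambda)\le\lambda/(1-\lambda/s_1)$ for $\lambda<s_1$. Put $c'=(1+c_*)/2$ and $\rho=s_1(1-c')$, and choose $\delta=\delta_0$ so small that $\lambda(\rho)\le c'\rho$. Then $\theta(\lambda(\rho))\le\rho$. Hence $\mathcal A_0(\rho)\le\mathcal A_H(\rho)\le1+2s_1$. ∎

### B.2 Proof of Theorem 4.2

We may assume that $g$ and $h$ have bounded derivatives of every positive order. Indeed, mollification preserves the assumptions with $K+1$ in place of $K$. For fixed $N$, induction on time shows that the mollified $\Sigma$ and $F_t$ converge to the original ones. Montel's theorem then transfers the bounded extensions to the limit.

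**Step 1: Observables.** Apply Lemma B.1 with $\phi^{ij}_t=M_{ij}g^j_t+\mathbb 1\{i=j\}h^j_t$. We need three kinds of observable $O$, at nonnegative times: $\tilde Y^i_t$, $\tilde g^j_t$, and $\tilde g^j_t\tilde g^j_{t'}$.

The first is covered by the lemma with horizon $t$. For the others, add a site $o$ that influences no other site. It starts at $0$, retains its value, and adds $\tilde g^j_t$ at step $t$. For a product, it also adds $\pm\tilde g^j_{t'}$ at step $t'$. We set $z^o=0$. Then $X^o_H$ equals $\tilde g^j_t$ or $\tilde g^j_t\pm\tilde g^j_{t'}$, plus independent centered noise. Taking $p=1$ gives the second kind, and taking $p=2$ and polarizing gives the third.

The proof of Lemma A.1(iii) also covers $X^o_H$. So, when the process is driven by $\zeta$, all inputs satisfy
$$\|V_S\|_4\le C^{|S|+2}.\tag{B.3}$$

**Step 2: Expansion in the policy.** Set $x^j_t=b^j$ for every $t$, and fix $u^\circ\in[0,1]^k$. Let $\Delta_R$ be the mixed difference in a set $R$ of bits $(j,l)$. Independence of the bits gives
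$$\mathbb E_uf=\sum_R(u-u^\circ)^R\,\mathbb E_{u^\circ}\Delta_Rf,\qquad(u-u^\circ)^R=\prod_{(j,l)\in R}(u_l-u^\circ_l).\tag{B.4}$$
Write $S\to R$ if $S$ consists of exactly one triple $(j,t,l)$ for each $(j,l)\in R$. By the chain rule, $\Delta_Rf$ is the integral of $\sum_{S\to R}\partial_x^Sf$ over $[0,1]^R$. Each $S$ arises from at most one $R$.

If $\sigma=\sigma'=0$, take $s_1=s$ and $z=0$. Then (B.4) expresses $\mathbb E\tilde Y_t^i$ as a polynomial in $u$. For complex $u$ with $\max_l|u_l-u_l^\circ|\le r$, its modulus is at most $C\sum_S(Cr)^{|S|}a(S,0)$. Lemma B.1 now proves cases (b) and (c), with $c_*=\gamma_0$ in the latter.

**Step 3: Expansion in the covariance.** In general, take $s_1=s/\sqrt2$. Let $\Sigma'=\Sigma-s_1^2I\succeq s_1^2I$, and now let $L$ be the Cholesky factor of $\Sigma'$. Represent the noise as $\zeta^i=L\xi^i+s_1\varepsilon^i$, with independent standard Gaussian vectors $\xi^i,\varepsilon^i$.

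Let $P=\{-\ell,\dots,-1\}$, and let $\mathcal P$ be the $\sigma$-algebra generated by the coordinates of $\xi$ and $\varepsilon$ in $P$. The block $L_{PP}$ does not depend on $u$. Let $\Lambda(u)=(\Lambda_t(u))_{0\le t<H}$ denote the remaining rows of $L$.

For the moment, treat $\Lambda$ as a free parameter and put $z^i_t=\Lambda_t^\top\xi^i$. Define $\Psi_O(u,\Lambda)=\mathbb E[O\mid\mathcal P]$. Let $z^\circ$ correspond to $\Lambda^\circ=\Lambda(u^\circ)$. The function $f$ is entire in $z$, being a Gaussian convolution of a function of polynomial growth. We therefore consider the expansion
$$\Psi_O(u,\Lambda)=\sum_{R,\alpha}\frac{(u-u^\circ)^R}{\alpha!}\,\mathbb E_{u^\circ}\big[\Delta_R\partial_z^\alpha f(\tilde Y_0,b,z^\circ)\,(z-z^\circ)^\alpha\,\big|\,\mathcal P\big].\tag{B.5}$$

Allow complex parameters with $|u_l-u^\circ_l|<r_1$ and $\|\Lambda_t-\Lambda^\circ_t\|<r_1$ for all $l$ and $t$. Each coordinate of $z-z^\circ$ has $L^p$ norm at most $Cr_1\sqrt p$. Independence across units, Hölder's inequality across the $H$ times, and $n^n\le e^nn!$ give
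$$\|(z-z^\circ)^\alpha\|_4\le(Cr_1)^{|\alpha|}\sqrt{\alpha!}.$$
By Lemma B.1, Jensen's inequality, and (B.3), the other factor in the expectation has $L^4$ norm at most $\sum_{S\to R}C^{|S|+2}a(S,\alpha)$. The $L^2$ norms of the terms in (B.5) thus sum to at most
$$C\sum_{S,\alpha}(Cr_1)^{|S|+|\alpha|}\frac{a(S,\alpha)}{\sqrt{\alpha!}}\le C,$$
provided $r_1$ is a small constant. This justifies (B.5) for real parameters. It also extends $\Psi_O$ to a holomorphic $L^2$-valued function with $\|\Psi_O\|_2\le C$.

**Step 4: Closing the recursion.** We show by induction on $t$ that $\Lambda_t(u)$ extends holomorphically to a polydisc of constant radius about $u^\circ$, and that it stays within $r_1$ of $\Lambda^\circ_t$ there.

Assume this for the earlier rows. Observables up to time $t$ involve only those rows, so we may substitute them into Step 3. It follows that $\Sigma'_{t't''}(u)$ is holomorphic and bounded for $0\le t',t''\le t$.

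Let $\beta_t$ be the part of $\Lambda_t$ indexed by $P$, and let $\tilde g_P^j=(\tilde g^j_{t'})_{t'\in P}$. This vector is $\mathcal P$-measurable and does not depend on $u$. The Cholesky relation $L_{PP}\beta_t=\Sigma'_{Pt}$ gives the holomorphic extension
$$\beta_t=\frac{\sigma^2}N\sum_j\mathbb E\big[L_{PP}^{-1}\tilde g^j_P\,\Psi_{\tilde g^j_t}\big].$$
Note that $\sigma^2\Gamma_{PP}\preceq L_{PP}L_{PP}^\top$. For every complex unit vector $v$, the Cauchy–Schwarz inequality therefore gives
$$|v^*\beta_t|\le\sigma\big(\sigma^2v^*L_{PP}^{-1}\Gamma_{PP}L_{PP}^{-\top}v\big)^{1/2}\max_j\|\Psi_{\tilde g_t^j}\|_2\le C.$$
Thus $\|\beta_t\|\le C$, whatever the value of $\ell$.

The rest of $\Lambda_t$ is the last row of the Cholesky factor of
$$\big(\Sigma'_{t't''}-\beta_{t'}^\top\beta_{t''}\big)_{0\le t',t''\le t}.$$
This matrix is holomorphic, bounded, and of size at most $H$. At $u^\circ$ it is a Schur complement of a principal submatrix of $\Sigma'$, and so it is at least $s_1^2I$. The Cholesky algorithm is holomorphic and bounded in a neighborhood of constant size around such a matrix.

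By Cauchy's estimates, shrinking the polydisc by a constant factor makes $\Lambda_t$ holomorphic and bounded. Shrinking it once more gives $\|\Lambda_t-\Lambda^\circ_t\|<r_1$. This completes the induction.

After $H$ steps, $F_t=N^{-1}\sum_i\mathbb E\Psi_{\tilde Y^i_t}(u,\Lambda(u))$ is holomorphic and bounded on a polydisc of constant radius $r$ about $u^\circ$. When two such polydiscs overlap, their intersection is convex and contains a nonempty open subset of the real cube. The extensions therefore agree, and together they cover $\Omega_r^k$. ∎

## C Proof of Theorem 3.1

**Step 1: Change of variables.** In cases (a) and (c), take $r$ from Theorem 4.2 and put
$$\psi(z)=-\frac r2\log(1-\beta z),\qquad\beta=1-e^{-1-2/r},\qquad x_*=\frac{1-e^{-2/r}}{\beta}.$$
For $|z|\le1$, we have $-r/2\le\operatorname{Re}\psi\le1+r/2$ and $|\operatorname{Im}\psi|\le\pi r/4$. So $\psi$ maps the closed unit disc into $\Omega_r$.

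In case (b), take $\psi(z)=z/x_*$, with $x_*\le1/2$ chosen below, and use Theorem 4.2 with $r=1+1/x_*$. In all cases, $F_t(\psi(z_1),\dots,\psi(z_k))$ is holomorphic near the closed unit polydisc and bounded there by $C$.

**Step 2: Interpolation.** Let $x\in[0,x_*]$. Then $|x-x_n|\le x_*$, while $|z-x_n|\ge(1+x_*)/2$ on the unit circle. By (E5), the interpolation error at $x$ of a holomorphic function bounded by $1$ is at most
$$\epsilon=\frac{\vartheta^{d+1}}{1-x_*},\qquad\vartheta=\frac{2x_*}{1+x_*}<1.$$
Interpolating one variable at a time, the error in $k$ variables is at most $k\epsilon(1+\epsilon)^{k-1}\le C\vartheta^d$. The weights satisfy
$$\sum_n|P_n(x)|\le\Big(\frac{x_*d}{x_d}\Big)^d\sum_n\frac1{n!\,(d-n)!}\le Q^d,\qquad Q=\frac{4ek}{(1-x_*)q}.$$

**Step 3: Sampling error.** By Chernoff's bound, Algorithm 1 stops in its first step with probability at most $e^{-qN/6}$. We analyze the algorithm without this cutoff and add that probability.

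Every wave is preceded by $\ell$ untreated periods. Over one untreated stretch and one wave, the factors in (A.2) multiply to at most $C/N$. We may assume that $N$ exceeds a large constant, since otherwise the claim is trivial. Then $\mathbb E[\mathbb 1_{\mathcal E}\|Y_t\|]\le C\sqrt N$ throughout the experiment.

By Remark A.1, Theorem 4.1 applies to every wave, at the policy $(\psi(x_{n_1}),\dots,\psi(x_{n_k}))$. It also applies to the target. Hence
$$\mathcal R\big(\widehat{\mathrm{CFE}}_t(u),\mathrm{CFE}_t(u)\big)\le C\vartheta^d+CQ^{kd}\frac{\log N}{\sqrt N}+e^{-cN}+e^{-qN/6}.$$

**Step 4: Choice of degree.** Take $d=\lfloor\eta\log N/(2k\log Q)\rfloor$, so that $Q^{kd}\le N^{\eta/2}$. In cases (a) and (c) we set $\eta=1/2$, and in case (b) we may assume $\eta\le1/2$.

If $d=0$, the claimed bound is at least $1$ for a suitable $C$, and we treat nobody. Otherwise $q\ge1/Q\ge N^{-1/4}$, so the last two terms are negligible.

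In cases (a) and (c), $\log Q\le C\log(e/q)$. Hence $\vartheta^d\le CN^{-c/\log(e/q)}$. In case (b), $Q\le8ek/q$ and $\vartheta\le2x_*$. Choosing $x_*$ small in terms of $(\eta,q,k)$ gives $\vartheta^d\le CN^{-1/2}$. Finally, $T=(d+1)^k(H+\ell)$, as required. ∎

## D Lower Bounds

### D.1 Proof of Theorem 5.1

Here constants depend only on $(K,\gamma_0,\sigma,\sigma')$. Limits are taken as $N\to\infty$ with $q$ fixed. Let $d=\lceil\log N/\log(1/q)\rceil$ and $n=T+\ell+2$. For large $N$,
$$q^d\le1/N<q^{d-1},\qquad n\le2e^d.$$
Take $s=1$, $h=0$, $t_0=-\ell$, and $Y_{-\ell}\sim\mathcal N(0,I)$.

We construct two models that differ only in their mean matrices $M^\pm$. Reveal to the estimator all outcomes, the Gaussian matrices, and the design's random seed. The design uses the same rule in both models, so the chain rule gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\frac12\sum_{t=-\ell}^{T-1}\mathbb E_+\|(M^+-M^-)g(Y_t,W_{t+1})\|^2.\tag{D.1}$$
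We show that this tends to $0$. We also find a number $\theta_0$ and a constant $c<1$ with
$$\mathbb P_\pm\big(\pm(\mathrm{CFE}_H(\mathbf 1)-\theta_0)\ge c^d\big)\to1.\tag{D.2}$$
By Pinsker's inequality, in one of the two models $\hat\theta$ then lies on the wrong side of $\theta_0$ with probability at least $1/2-o(1)$. Its risk is at least $c^d/3\ge N^{-C/\log(1/q)}$.

**Case 1: $\sigma+\sigma'>0$.** Split the units into sets $I$ and $J$, with $|I|=\lceil N/2\rceil$. Let $M^\pm=\pm\mathbf 1_I\mathbf 1_J^\top/N$. Put $g^i(y,w)=w$ on $I$ and $g^j(y,w)=\varphi(y)$ on $J$, where
$$\varphi(y)=e^{-4d}\sum_{p=0}^d\binom dp(-1)^pe^{p/2}\cos(\sqrt p\,y).$$
Both $|\varphi|$ and $|\varphi'|$ are at most $e^{-4d}\sqrt d\,(1+\sqrt e)^d\le e^{-2d}$. So both models are fully stable for large $N$. For $Z\sim\mathcal N(0,1)$ and $v\ge0$,
$$\mathbb E\varphi(\sqrt{1+v}\,Z)=e^{-4d}(1-e^{-v/2})^d.$$

Apply the Gram–Schmidt construction of Appendix A.2 to the actual process. By (E3), even for an adaptive design, $Y^j_{t+1}=\langle\hat L_t,\xi^j\rangle$ for $j\in J$. Here the $\xi^j$ are i.i.d. standard Gaussian vectors of dimension at most $n$, and
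$$\|\hat L_t\|^2=1+\nu_t,\qquad\nu_t=(\sigma^2+\sigma'^2)\,\|g(Y_t,W_{t+1})\|^2/N\le C.$$
Let $X_t=N^{-1}\sum_{j\in J}\varphi(Y^j_t)$. By (E4),
$$\Big\|X_{t+1}-\frac{|J|}Ne^{-4d}(1-e^{-\nu_t/2})^d\Big\|_2\le Ce^{-2d}\sqrt{n/N}.\tag{D.3}$$

In the experiment, $\nu_t\le C(q+e^{-4d})\le Cq$. Hence $\|X_t\|_2\le(Cq)^d+Ce^{-2d}\sqrt{n/N}$. This also holds at $t=-\ell$, since $\mathbb E\varphi(Z)=0$. The divergence (D.1) is thus at most
$$2N\sum_t\mathbb EX_t^2\le Cn\big(N(Cq)^{2d}+e^{-4d}n\big).$$
Since $Nq^d\le1$, this tends to $0$ when $q_0$ is small.

Under full treatment, $\nu_0\ge(\sigma^2+\sigma'^2)/2$, and
$$\mathrm{CFE}_2(\mathbf 1)=\pm\frac{|I|}NX_1+\Big\langle\hat L_1,\frac1N\sum_i\xi^i\Big\rangle.$$
The last term has $L^2$ norm at most $C\sqrt{n/N}\le C(e^dq^{d-1})^{1/2}$. For small $q_0$, this term and the error in (D.3) are negligible compared with the main term of $X_1$, which is at least a constant to the power $d$. So (D.2) holds with $\theta_0=0$.

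**Case 2: $\sigma=\sigma'=0$.** Let $p=\lceil\log_2d\rceil$, so that $p+1\le H$. Put $a=\gamma_0/2$ and $\delta=e^{-d}$. Form a layer $I_0$ of size $\lceil N/2\rceil$ and layers $I_1,\dots,I_{p+1}$ of size $N'=\lfloor N/(2p+2)\rfloor$.

Set $g=aw$ on $I_0$, $g=a(e^{-1/2}-\cos y)$ on $I_1,\dots,I_p$, and $g=0$ elsewhere. For $j<p$, each unit of $I_{j+1}$ receives the average of $g$ over $I_j$. Each unit of $I_{p+1}$ receives $\pm\delta$ times the average over $I_p$. All other rows of $M^\pm$ vanish. Both models are fully stable with $m=1$.

Let $X^j_t$ be the average of $g(Y_t,W_{t+1})$ over $I_j$, and let $\chi(x)=ae^{-1/2}(1-\cos x)$. For $j<p$, we have $\|X_{t+1}^{j+1}-\chi(X^j_t)\|_2\le1/\sqrt{N'}$. Since $\chi$ is $\frac12$-Lipschitz, its iterates $\chi^{\circ j}$ satisfy
$$\|X^j_t-\chi^{\circ j}(X^0_{t-j})\|_2\le2/\sqrt{N'},\qquad j\le p,$$
where $X^0_t=0$ for all $t<0$. Also, $cx^2\le\chi(x)\le x^2$ on $[0,1]$.

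In the experiment, $0\le X^0_t\le2aq\le q$. So $\chi^{\circ p}(X^0_t)\le q^{2^p}\le1/N$. The divergence (D.1) equals $2\delta^2N'\sum_t\mathbb E(X^p_t)^2\le Cn\delta^2$, which tends to $0$.

Under full treatment, $X^0_t=a$ for $0\le t<H$. Hence, up to an error of $L^2$ norm $O(p/\sqrt N)$,
$$\mathrm{CFE}_H(\mathbf 1)=\frac{N'}N\sum_{j<p}\chi^{\circ j}(a)\pm\frac{N'}N\,\delta\,\chi^{\circ p}(a).$$
We have $\chi^{\circ p}(a)\ge(ca)^{2^p}\ge(ca)^{2d}$ and $N^{-1/2}<q^{(d-1)/2}$. So (D.2) holds for small $q_0$, with $\theta_0$ equal to the first term. ∎

### D.2 Proof of Proposition 5.1

Use the layered construction with $p=1$, and set $p_0=0$. On $I_1$, let $g$ be the trigonometric polynomial $\varphi$ determined by
$$\mathbb E\varphi(x+Z)=c_0\prod_{t=0}^T\sin(x-ap_t).$$
Choose $c_0>0$ so small that $\varphi$ is $a$-Lipschitz and bounded by $1$.

In the experiment, the input to $I_1$ is always within $O(N^{-1/2})$, in $L^2$, of a zero of this product. Hence $\|X^1_t\|_2\le C/\sqrt N$. Only the last layer depends on the sign, and it influences no unit. The divergence between the two laws of the observed data is therefore at most $C(T+1)\delta^2$. This is at most $1/8$ for a small constant $\delta$.

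Under full treatment, $X^1_1$ converges to $c_0\prod_t\sin(a-ap_t)>0$. The two targets thus converge to different constants, and Pinsker's inequality completes the proof. ∎

**Remark D.1.** Noise cannot be omitted from Theorem 3.1. Take $s=0$, $q<1/2$, and a zero initial state, and use the same three layers with $\varphi(y)=a(y-2aq)_+$. Under every design within the budget, the two signs give identical data. Their values of $\mathrm{CFE}_2(\mathbf 1)$ differ by at least a constant.

## E Auxiliary Results

**(E1)** For an $N\times n$ standard Gaussian matrix $\Xi$ and $x\ge0$, $\mathbb P(\|\Xi\|>\sqrt N+\sqrt n+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(E2)** A locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. If $f$ is $\kappa$-Lipschitz, then $\mathbb Ee^{f-\mathbb Ef}\le e^{\kappa^2/2}$. A function of independent variables that changes by at most $c_j$ with its $j$th argument has variance at most $\sum_jc_j^2$ (Boucheron et al., 2013).

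**(E3)** Let $\mathbf G$ be a standard Gaussian matrix independent of a seed $U$. Let $\hat v_1,\hat v_2,\dots$ be orthonormal, with $\hat v_t$ a function of $U$ and $\mathbf G\hat v_1,\dots,\mathbf G\hat v_{t-1}$. Then the vectors $\mathbf G\hat v_t$ are i.i.d. standard Gaussian and independent of $U$. This follows by induction: given the past, the restriction of $\mathbf G$ to the orthogonal complement of the earlier vectors is still standard Gaussian.

**(E4)** Let $\varphi$ be $\kappa$-Lipschitz, and let $\xi^j$, $j\in J$, be i.i.d. $\mathcal N(0,I_n)$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\Big\|\sup_{\|v\|\le R}\Big|\sum_{j\in J}\big(\varphi(\langle v,\xi^j\rangle)-\mathbb E\varphi(\langle v,\xi^j\rangle)\big)\Big|\,\Big\|_2\le4\kappa R\sqrt{n|J|}.$$

**(E5)** (Hermite's formula.) If $f$ is holomorphic near the closed unit disc, and $x$ and the distinct nodes $x_0,\dots,x_d$ lie in the open disc, then
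$$f(x)-\sum_nP_n(x)f(x_n)=\frac1{2\pi i}\oint_{|z|=1}\frac{f(z)}{z-x}\prod_{n=0}^d\frac{x-x_n}{z-x_n}\,dz.$$
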